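\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{corollary*}{Corollary}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rb}{R_{\mathrm{b}}}

\title{On the Limits of the Equivalence of $f$-Divergence Balls and Density Bands for Multiple Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fau\ss, Zoubir and Poor showed that the least favorable distributions of two $f$-divergence balls are also least favorable for two bands bounded by multiples of the nominal densities. This paper determines how much of this equivalence remains for $M\ge3$ hypotheses. It is assumed that $f$ is strictly convex and differentiable and that, under the least favorable distributions, each hypothesis is sometimes strictly the most probable one. A linear feasibility problem decides whether the equivalence holds. The narrowest scaled bands containing the least favorable distributions increase the single sample minimax risk by a factor of at most $2-2/M$. This factor is sharp for Kullback--Leibler balls, and no factor is valid for all sample sizes. If $K$ piecewise linear divergence constraints are allowed per hypothesis, the worst-case factor is $1+\Theta(1/K)$, so that no finite $K$ restores the equivalence. When the nominal log-likelihood ratios have full support, the least favorable distributions even determine $f$ on the range of their density ratios, up to scaling and affine terms.
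\end{abstract}

\section{Introduction}
\label{sec:intro}

In minimax robust detection, each hypothesis is represented by a set of distributions, and a test is judged by its largest error probability. The design rests on finding \emph{least favorable distributions}, that is, the members of these sets that are hardest to tell apart. Two uncertainty models are called equivalent if they share least favorable distributions.

For two hypotheses, there are two well-studied families of models. The first includes contamination and total variation neighborhoods \cite{Huber1965,Rieder1977} and density bands \cite{Kassam1981,Fauss2016}. Their least favorable distributions depend neither on the threshold nor on the sample size \cite{HuberStrassen1973}. The second consists of $f$-divergence balls, for which single sample solutions were derived in \cite{Levy2009,Gul2017}. Fau\ss, Zoubir and Poor \cite{Fauss2018} linked the families by showing that two balls are equivalent to two bands whose bounds are multiples of the nominal densities. Two numbers per hypothesis can thus take the place of the function $f$. They also asked which other models are equivalent, and whether the models form a hierarchy.

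Less is known for $M\ge3$ hypotheses. The survey \cite{Fauss2021} explains why robust tests can then no longer be designed as in the binary case, and \cite{Fauss2018b} gives an algorithm for least favorable distributions of several bands. The recent studies \cite{Gul2026,Vallinayagam2026} concern two hypotheses. In adversarial classification, where observations are moved and not reweighted, interactions of three or more classes are known to affect the optimal risk \cite{Trillos2023,Dai2023}. The ties that appear below play a role similar to that of the hyperedges in \cite{Dai2023}. To the best of our knowledge, the equivalence of balls and bands has not been studied for $M\ge3$. There is reason to expect that it holds for fixed priors and a single sample, since the stationarity argument of \cite{Fauss2018} still confines each least favorable density between two multiples of its nominal density.

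In this paper, it is shown that the equivalence fails nevertheless, and the size of the failure is determined. The results hold for strictly convex, differentiable $f$ and nondegenerate least favorable distributions (Definition~\ref{def:regular}). First, an exact criterion for the equivalence is given. Replacing the balls by bands multiplies the single sample minimax risk by at most $2-2/M$, and this is sharp. With repeated observations, the bands can be almost indistinguishable while the balls are tested with exponentially small error. Second, the failure cannot be repaired by enlarging the class of bands. If the nominal log-likelihood ratios have full support, an equivalent model defined by divergence constraints has to reproduce $f$ itself on an interval. Third, the best model with $K$ piecewise linear constraints per hypothesis has a relative excess risk of exact order $1/K$ in the worst case. The order is $1/K^2$ for Kullback--Leibler (KL) balls around Gaussians with affinely independent means. For two hypotheses, the excess is already zero at $K=2$.

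Section~\ref{sec:detection} sets up the testing problem, and Section~\ref{sec:sets} describes the uncertainty sets. The theorems and their proofs are given in Section~\ref{sec:main} and are discussed in Section~\ref{sec:discussion}. Section~\ref{sec:example} closes the paper with an application to signals in Gaussian noise.

\section{Minimax Optimal Detection}
\label{sec:detection}

Let $\mu$ be a $\sigma$-finite measure on a sample space $\cX$. All distributions have $\mu$-densities, which are denoted by the corresponding lowercase letters, and pointwise statements hold $\mu$-almost everywhere. There are $M\ge2$ hypotheses with prior probabilities $\lambda_i>0$. A decision rule is a measurable map $\delta$ from $\cX$ to the simplex
\[
 S=\Bigl\{t\in[0,1]^M:\ \sum_i t_i=1\Bigr\},
\]
whose vertices are $e_1,\dots,e_M$. For a tuple $H=(H_1,\dots,H_M)$, the error probability and the Bayes risk are
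\[
 L(\delta,H)=\sum_i\lambda_iE_{H_i}[1-\delta_i],\qquad
 B(H)=\min_\delta L(\delta,H)=1-\int\max_i\lambda_ih_i\dd\mu .
\]
A rule is a Bayes rule for $H$ if and only if $\delta(x)$ is supported on the maximizers of $\lambda_ih_i(x)$.

A \emph{model} is a product $\cU=\cU_1\times\dots\times\cU_M$ of nonempty convex sets of distributions. The decision rules form a convex, weak$^*$ compact subset of $L^\infty(\mu)^M$, and $L$ is affine and continuous in each argument. By Sion's theorem \cite{Sion1958}, the minimax risk therefore satisfies
\[
 R(\cU):=\min_\delta\sup_{H\in\cU}L(\delta,H)=\sup_{H\in\cU}B(H).
\]

\begin{definition}
A tuple $Q\in\cU$ is \emph{least favorable} for $\cU$ if $B(Q)=R(\cU)$.
\end{definition}

If $Q$ is least favorable, it forms a saddle point with every minimax rule $\delta$. That is, $\delta$ is a Bayes rule for $Q$, and $Q_i$ minimizes $E_{H}[\delta_i]$ over $H\in\cU_i$. Equivalence of models refers to the tuple $Q$ only. The minimax rules may randomize differently on ties.

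\section{Uncertainty Sets}
\label{sec:sets}

Let $P_1,\dots,P_M$ be nominal distributions with positive densities. An $f$-divergence ball around $P$ is a set $\{H:E_P[f(h/p)]\le\varepsilon\}$, where $\varepsilon>0$ and $f\colon[0,\infty)\to\mathbb R$ is continuous and convex with $f(1)=0$. The choice $f(s)=s\log s$ gives the KL divergence $D(H\Vert P)$.

\begin{definition}
\label{def:regular}
A \emph{regular ball model} consists of $f_i$-divergence balls of radii $\varepsilon_i$ around the $P_i$, together with a least favorable tuple $Q$, such that
\begin{enumerate}
\item each $f_i$ is strictly convex and is differentiable on $(0,\infty)$;
\item $Q$ is \emph{nondegenerate}: each $i$ is the only maximizer of $j\mapsto\lambda_jq_j(x)$ on a set of positive measure.
\end{enumerate}
Its minimax risk is denoted by $R_f$.
\end{definition}

For $M=2$, nondegeneracy says that the minimax test is better than ignoring the observation. A sufficient condition for general $M$ is given in Section~\ref{sec:example}.

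The balls are compared with \emph{scaled bands} $\{H:ap\le h\le bp\}$ and, more generally, with \emph{$K$-level sets}
\begin{equation}
\label{eq:level}
 \bigl\{H:\ E_P[(h/p-s_k)_+]\le c_k,\ k=1,\dots,K\bigr\},
\end{equation}
where the numbers $s_k>0$ are called levels. The $k$th constraint states that $H(A)\le s_kP(A)+c_k$ for all events $A$. Contamination and total variation neighborhoods are $1$-level sets. A scaled band with $0<a<1<b$ is a $2$-level set, with $(s_1,c_1)=(a,1-a)$ and $(s_2,c_2)=(b,0)$.

All of these can be treated together. A \emph{divergence set} around $P$ is a set
\begin{equation}
\label{eq:divset}
 \mathcal V=\bigl\{H:\ h/p\in I,\ \ E_P[\psi_k(h/p)]\le c_k\text{ for all }k\bigr\},
\end{equation}
where $I\subset[0,\infty)$ is a closed interval with $1$ in its interior, and the finitely many functions $\psi_k\colon[0,\infty)\to\mathbb R$ are continuous and convex with $\psi_k(1)<c_k$. Balls are divergence sets. So is every $K$-level set that contains a distribution other than $P$. Indeed, $c_k\ge(1-s_k)_+$ by Jensen's inequality. In case of equality, the constraint reads $h/p\le s_k$ if $s_k>1$ and $h/p\ge s_k$ if $s_k<1$, and it can be absorbed into $I$. Equality with $s_k=1$ would force $H=P$.

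The next lemma is a form of the standard duality for such sets; compare \cite{BenTal2013}.

\begin{lemma}
\label{lem:dual}
Let $\mathcal V$ be as in \eqref{eq:divset} and let $y$ be bounded and measurable. There is a function $\psi(s)=\sum_k\nu_k\psi_k(s)-\eta s$, with $\nu_k\ge0$ and $\eta\in\mathbb R$, such that every $Q\in\mathcal V$, with $r=q/p$, satisfies
\begin{equation}
\label{eq:dual}
 E_Q[y]-\inf_{H\in\mathcal V}E_H[y]\ \ge\ E_P\Bigl[\,\sup_{s\in I}\bigl\{(r-s)y+\psi(r)-\psi(s)\bigr\}\Bigr].
\end{equation}
In particular, if $Q$ attains the infimum, then $r(x)$ minimizes $sy(x)+\psi(s)$ over $s\in I$.
\end{lemma}

\begin{proof}
Let $\rho$ range over the $I$-valued functions for which $\rho$ and all $\psi_k(\rho)$ are $P$-integrable. Since $\rho=1$ is strictly feasible, the Lagrange multiplier theorem \cite[Sec.~8.3]{Luenberger1969} gives $\nu_k\ge0$ with $\inf_{\mathcal V}E_H[y]=v(1)-\sum_k\nu_kc_k$, where
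\[
 v(z)=\inf\Bigl\{E_P\Bigl[\rho y+\sum_k\nu_k\psi_k(\rho)\Bigr]:\ E_P[\rho]=z\Bigr\}.
\]
The function $v$ is convex, and it is finite on $I$ by Jensen's inequality. Let $\eta$ be a subgradient at $1$. Then $v(1)-\eta\le E_P[\rho y+\psi(\rho)]$ for every $\rho$. Moreover, $E_P[\psi(r)]\le\sum_k\nu_kc_k-\eta$. Hence the left side of \eqref{eq:dual} is at least $E_P[(r-\rho)y+\psi(r)-\psi(\rho)]$. Let $\rho(x)$ be the best of the first $n$ points of a dense sequence in $I$, and apply monotone convergence. The last claim follows because the supremum in \eqref{eq:dual} is nonnegative.
\end{proof}

The stationarity argument of \cite{Fauss2018} now applies to any number of hypotheses.

\begin{lemma}
\label{lem:structure}
Let $\delta^*$ be a minimax rule of a regular ball model. There are numbers $0<a_i<1<b_i<\infty$, $\nu_i>0$, $\eta_i\in\mathbb R$ and continuous, strictly decreasing bijections $G_i\colon[0,1]\to[a_i,b_i]$ such that
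\begin{equation}
\label{eq:structure}
 r_i:=q_i/p_i=G_i(\delta_i^*),\qquad \nu_if_i'(G_i(t))=\eta_i-t .
\end{equation}
The ratio $r_i$ takes each of the values $a_i$ and $b_i$ on a set of positive measure.
\end{lemma}

\begin{proof}
By nondegeneracy, the sets $\{\delta_i^*=0\}$ and $\{\delta^*_i=1,\ r_i>0\}$ have positive measure. By Lemma~\ref{lem:dual}, $r_i$ minimizes $s(\delta_i^*-\eta_i)+\nu_if_i(s)$ over $s\ge0$. If $\nu_i=0$, the existence of a minimizer on the first set gives $\eta_i\le0$, which forces $r_i=0$ on the second. Hence $\nu_i>0$. The minimizer is then unique and nonincreasing in $\delta_i^*$. Let $a_i>0$ and $b_i<\infty$ be its values at $\delta_i^*=1$ and $\delta_i^*=0$. They satisfy $\nu_if_i'(a_i)=\eta_i-1$ and $\nu_if_i'(b_i)=\eta_i$. Since $f_i'$ is continuous and strictly increasing, \eqref{eq:structure} follows. Finally, $E_{P_i}[r_i]=1$ gives $a_i<1<b_i$.
\end{proof}

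For KL balls, $G_i(t)=b_ie^{-\sigma_it}$ with $\sigma_i=\log(b_i/a_i)$.

Every scaled band around $P_i$ that contains $Q_i$ also contains
\[
 \cB_i=\{H:a_ip_i\le h\le b_ip_i\}.
\]
Let $\Rb=R(\cB)$. Then $\Rb\ge R_f$, and $Q$ is least favorable for \emph{some} model of scaled bands if and only if $\Rb=R_f$. Similarly, let
\[
 R_K=\inf\bigl\{R(\cU):\ \text{each $\cU_i$ is a $K$-level set around $P_i$ that contains $Q_i$}\bigr\}\ \ge\ R_f .
\]
The levels may depend on $i$ and on the entire ball model.

Three further quantities describe the ties among the least favorable densities:
\[
 m=\max_i\lambda_iq_i,\qquad W(x)=\{i:\lambda_iq_i(x)=m(x)\},\qquad T(x)=\{i:a_i<r_i(x)<b_i\}.
\]
By \eqref{eq:structure}, $T=\{i:0<\delta_i^*<1\}\subset W$. If $T$ is empty, $\delta^*$ is a vertex of $S$. Otherwise $|T|\ge2$, and $r_i=b_i$ for all $i\notin T$. Furthermore,
\begin{equation}
\label{eq:risk_ties}
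 R_f=\int\Bigl(\sum_i\lambda_iq_i-m\Bigr)\dd\mu\ \ge\ \int_{\{T\ne\emptyset\}}(|T|-1)\,m\dd\mu .
\end{equation}

The worst-case examples are obtained by fixing the minimax rule first and then fitting nominal distributions to it.

\begin{lemma}
\label{lem:synthesis}
Let $\mu$ be a finite measure on $\cX=S$ with an atom at every vertex, and let $\sigma>0$ and $0<\gamma<1$. Put $u_i(x)=1$ if $x_i>0$ and $u_i(x)=\gamma$ otherwise. With $Z_i=\int u_i\dd\mu$ and $Z=\sum_iZ_i$, define
\[
 \lambda_i=\frac{Z_i}{Z},\quad q_i=\frac{u_i}{Z_i},\quad b_i=E_{Q_i}[e^{\sigma x_i}],\quad p_i=\frac{q_ie^{\sigma x_i}}{b_i},\quad \varepsilon_i=D(Q_i\Vert P_i).
\]
This is a regular KL ball model with $\delta^*(x)=x$, $m=1/Z$ and $\sigma_i=\sigma$. Its bands are
\begin{equation}
\label{eq:synth_band}
 \cB_i=\bigl\{H:\ q_ie^{-\sigma(1-x_i)}\le h\le q_ie^{\sigma x_i}\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
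Since $\lambda_iq_i=u_i/Z$, the rule $\delta^*(x)=x$ is a Bayes rule for $Q$. The atoms make $Q$ nondegenerate and $\varepsilon_i$ positive. Every $H$ in the $i$th ball satisfies
\[
 0\ \ge\ D(H\Vert P_i)-\varepsilon_i=D(H\Vert Q_i)-\sigma\bigl(E_H[x_i]-E_{Q_i}[x_i]\bigr).
\]
Thus $Q_i$ minimizes $E_H[x_i]$ over the ball, and $(\delta^*,Q)$ is a saddle point. The rest follows from $r_i=b_ie^{-\sigma x_i}$.
\end{proof}

\section{Main Results}
\label{sec:main}

\subsection{Density bands}

\begin{theorem}
\label{thm:band}
The following statements hold for regular ball models.
\begin{enumerate}
\item[(a)] $\Rb=R_f$ if and only if there is a vector $\kappa\in[0,1]^M$ such that
\begin{equation}
\label{eq:criterion}
 \sum_{i\in T(x)}\kappa_i\ \le\ 1\ \le\sum_{i\in W(x)}\kappa_i\qquad\text{for almost all $x$ with }T(x)\neq\emptyset .
\end{equation}
\item[(b)] If $|T|\le\tau$ almost everywhere, where $\tau\ge2$, then $\Rb\le(2-2/\tau)R_f$. In all cases,
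\begin{equation}
\label{eq:curve}
 \Rb\le\Bigl(1-\frac1M\Bigr)\min\{2R_f,1\}.
\end{equation}
\item[(c)] For every $M\ge3$ and every $z\in[0,1-1/M]$, there is a sequence of regular KL ball models, with equal priors and a fixed finite sample space, along which $R_f\to z$ and $\Rb\to(1-1/M)\min\{2z,1\}$.
\end{enumerate}
\end{theorem}

Thus the equivalence holds whenever at most two hypotheses are tied at a time, which includes $M=2$. Larger ties can destroy it, and \eqref{eq:curve} is the best possible bound at every value of the risk.

\begin{proof}
For every rule $\delta$, every $\kappa\in[0,1]^M$ and every $H\in\cB$,
\begin{equation}
\label{eq:excess}
 L(\delta,H)-L(\delta,Q)=\int\sum_i\lambda_i(h_i-q_i)(\kappa_i-\delta_i)\dd\mu .
\end{equation}
The $i$th summand is nonpositive if $r_i=a_i$ and $\delta_i\ge\kappa_i$, or if $r_i=b_i$ and $\delta_i\le\kappa_i$. In the two rules constructed below, $\delta=\delta^*$ on $\{T=\emptyset\}$, so that all summands are nonpositive there.

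(a) Assume \eqref{eq:criterion}. Where $T\neq\emptyset$, one can choose $\delta\in S$, as a function of $(T,W)$, with $\delta_i=\kappa_i$ on $T$, $\delta_i\le\kappa_i$ on $W\setminus T$ and $\delta_i=0$ outside $W$. This is a Bayes rule for $Q$, and \eqref{eq:excess} is nonpositive. Hence $\Rb\le R_f$.

Conversely, let $\Rb=R_f$ and let $\delta$ be minimax for $\cB$. By Lemma~\ref{lem:dual}, there is a number $\kappa_i$ such that $r_i$ minimizes $s(\delta_i-\kappa_i)$ over $[a_i,b_i]$. Hence $\delta_i\ge\kappa_i$ where $r_i=a_i$, $\delta_i\le\kappa_i$ where $r_i=b_i$, and $\delta_i=\kappa_i$ in between. The first two facts give $\kappa_i\in[0,1]$. The last two, together with $\sum_{i\in W}\delta_i=1$, give \eqref{eq:criterion}.

(b) Take $\kappa_i=1/\tau$, and let $\delta$ be uniform on $T$ where $T\ne\emptyset$. This is again a Bayes rule for $Q$, and the summands with $i\notin T$ are nonpositive. Since $h_i\ge0$ and $1/|T|\ge1/\tau$, the other summands add up to at most
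\[
 \sum_{i\in T}\lambda_iq_i\Bigl(\frac1{|T|}-\frac1\tau\Bigr)=\Bigl(1-\frac{|T|}{\tau}\Bigr)m\le\Bigl(1-\frac2\tau\Bigr)(|T|-1)\,m .
\]
The first bound now follows from \eqref{eq:risk_ties}. For \eqref{eq:curve}, take $\tau=M$ and note that always deciding for the largest prior has risk at most $1-1/M$.

(c) Let $w_1,w_2,w_3>0$ add up to one. Let $\mu$ place mass $w_1$ on each vertex of $S$, mass $w_2/(M-1)$ on the midpoint of each edge, and mass $w_3$ on the center. Apply Lemma~\ref{lem:synthesis} with $\gamma=e^{-\sigma/2}=\theta$, where $0<\theta^{2/M}\le w_3$. The priors are equal by symmetry. As $\theta\to0$, it holds that $Z\to M$ and
\[
 R_f=1-\frac{Mw_1+Mw_2/2+w_3}{Z}\ \longrightarrow\ \frac{w_2}2+\Bigl(1-\frac1M\Bigr)w_3 .
\]
Define $H_i$ by multiplying $q_i$ by $\theta$ on the $M-1$ midpoints adjacent to $e_i$ and moving the released mass to the center. On these midpoints, $h_i$ equals the lower bound in \eqref{eq:synth_band}. At the center, the density grows by a factor of at most $1/w_3\le e^{\sigma/M}$. Hence $H\in\cB$, and
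\[
 \Rb\ge B(H)=1-\frac{Mw_1+\theta Mw_2/2+w_3+(1-\theta)w_2}{Z}\ \longrightarrow\ \Bigl(1-\frac1M\Bigr)(w_2+w_3).
\]
For $z\le1/2$, let $w_3\to0$ and $w_2\to2z$. For $z\ge1/2$, let $w_1\to0$ and choose the limit of $w_3$ so that $R_f\to z$. A diagonal sequence and the upper bound \eqref{eq:curve} complete the proof.
\end{proof}

Let $R_f^{(N)}$ and $\Rb^{(N)}$ be the minimax risks of the balls and of the bands $\cB$ for $N$ independent, identically distributed observations. For $M=2$, the pair $Q$ is least favorable for the bands at every sample size \cite{Fauss2018}, so that $\Rb^{(N)}\le R_f^{(N)}$. For $M\ge3$, this inequality fails even up to a constant factor.

\begin{theorem}
\label{thm:repeated}
For every $M\ge3$, there are constants $c,C>0$ and a sequence of regular KL ball models with equal priors such that $R_f^{(N)}\le Ce^{-cN}$ for all models and all $N$, while $\Rb^{(N)}\to1-1/M$ along the sequence for each fixed $N$.
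\end{theorem}

\begin{proof}
In the last construction, take $w_1=\theta$ and $w_3=\theta^{2/M}$, and let $\theta\to0$. Every $H_i$ converges to the point mass at the center, which proves the claim about $\Rb^{(N)}$.

For the balls, direct substitution gives $\theta b_i\to2$ and $E_{Q_i}[x_i]=1/2+O(\theta^{2/M})$. Therefore
\[
 \varepsilon_i=\log b_i-\sigma E_{Q_i}[x_i]\ \longrightarrow\ \log2 .
\]
Moreover, $P_i$ converges to the distribution $\bar P_i$ with mass $1/2$ on $e_i$ and mass $1/(2M-2)$ on each adjacent midpoint. Suppose that the $\ell^1$ distance between the $i$th and the $j$th ball, $i\neq j$, tends to zero along a subsequence. Compactness and joint lower semicontinuity of $D$ then yield a distribution $\bar H$ with $D(\bar H\Vert\bar P_i)\le\log2$ and $D(\bar H\Vert\bar P_j)\le\log2$. The supports of $\bar P_i$ and $\bar P_j$ share a single midpoint, so $\bar H$ is concentrated there. But then $D(\bar H\Vert\bar P_i)=\log(2M-2)>\log2$, a contradiction.

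Hence, for small $\theta$, the pairwise distances of the balls are bounded below by a positive constant. The sample space is fixed and finite. By Hoeffding's inequality, choosing the ball nearest to the empirical distribution has error probability at most $Ce^{-cN}$.
\end{proof}

\subsection{Other equivalent models}

The nominal distributions are said to have \emph{full likelihood ratio support} if the vector $(\log(p_i/p_M))_{i<M}$ falls into each nonempty open subset of $\mathbb R^{M-1}$ on a set of positive measure.

\begin{theorem}
\label{thm:rigid}
Consider a regular ball model with $M\ge3$ and full likelihood ratio support. Let $Q$ also be least favorable for a model $\cU$ of divergence sets around the same nominal distributions. Then:
\begin{enumerate}
\item[(a)] $\delta^*$ is the only minimax rule for $\cU$;
\item[(b)] none of the $\cU_i$ is a $K$-level set, for any finite $K$;
\item[(c)] if $\cU_i$ is an $\tilde f$-divergence ball, then $\tilde f-\alpha f_i$ is affine on $[a_i,b_i]$ for some $\alpha>0$.
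\end{enumerate}
\end{theorem}

In this setting, no scaled band, contamination model or total variation model is equivalent to the balls. A KL model and a Hellinger model, for instance, never share a nondegenerate least favorable tuple, whatever their radii.

\begin{proof}
The first step is to show that $\delta^*$ explores every face of $S$. Put $\ell_i(x)=\log(\lambda_ip_i(x))$ and $g_i=-\log G_i$. For $\ell\in\mathbb R^M$, let $\Phi(\ell)$ be the maximizer over $t\in S$ of the strictly concave function
\[
 \sum_i\Bigl(\ell_it_i-\int_0^{t_i}g_i(u)\dd u\Bigr).
\]
The map $\Phi$ is continuous and is unchanged if a constant is added to all $\ell_i$. It is characterized by the condition that $t=\Phi(\ell)$ is supported on the maximizers of $\ell_i-g_i(t_i)$. Since $\ell_i(x)-g_i(\delta_i^*(x))=\log(\lambda_iq_i(x))$, it follows that $\delta^*(x)=\Phi(\ell(x))$.

Given $t\in S$ with support $F$, and numbers $z_i>0$, consider
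\begin{equation}
\label{eq:preimage}
 \ell_i=g_i(t_i)\quad(i\in F),\qquad \ell_i=g_i(0)-z_i\quad(i\notin F).
\end{equation}
Then $\Phi(\ell)=t$. For $\ell'$ near $\ell$, the coordinates $\Phi_i(\ell')$, $i\in F$, remain positive, and the indices outside $F$ remain strictly suboptimal. By full support, every neighborhood of $t$ therefore contains $\delta^*(x)$ for a set of $x$ of positive measure on which $W(x)=F$.

Now let $\delta$ be minimax for $\cU$. Lemma~\ref{lem:dual} provides convex functions $\Psi_i$ such that $r_i$ minimizes $s\delta_i+\Psi_i(s)$ over an interval containing $[a_i,b_i]$. With $\Psi_i'$ denoting the right derivative, define the nondecreasing functions
\begin{equation}
\label{eq:phi}
 \varphi_i(t)=-\Psi_i'(G_i(t)),\qquad 0<t<1 .
\end{equation}
Where $0<\delta_i^*<1$, the minimizer is interior, so $\delta_i$ lies between the one-sided limits of $\varphi_i$ at $\delta_i^*$. Since $\sum_{i\in W}\delta_i=1$, the first step gives
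\begin{equation}
\label{eq:pexider}
 \sum_{i\in F}\varphi_i(t_i)=1
\end{equation}
for every $t\in S$ with support $F$, $|F|\ge2$, such that each $\varphi_i$, $i\in F$, is continuous at $t_i$. This includes almost every point of each such face.

For distinct $i,j,k$, equation \eqref{eq:pexider} reads $\varphi_i(t)+\varphi_j(u)+\varphi_k(1-t-u)=1$. Its mixed derivative, in the sense of distributions, shows that $\varphi_k''=0$. All $\varphi_i$ are therefore affine, and the first derivatives show that they have a common slope, say $\varphi_i(t)=\beta t+d_i$. The edge $\{i,j\}$ gives $\beta+d_i+d_j=1$, and the triangle gives $\beta+d_i+d_j+d_k=1$. Hence all $d_k$ vanish and $\beta=1$. Comparing \eqref{eq:phi} with \eqref{eq:structure} yields
\[
 \Psi_i'=\nu_if_i'-\eta_i\qquad\text{on }(a_i,b_i).
\]

Thus $\Psi_i$ is strictly convex on $[a_i,b_i]$. For a $K$-level set, $\Psi_i$ is piecewise linear, which proves (b). For a ball, $\Psi_i$ is a nonnegative multiple of $\tilde f$ plus a linear function, which proves (c). Finally, $\delta_i=\delta_i^*$ where $0<\delta_i^*<1$. Where $\delta_i^*=1$, optimality of $r_i=a_i$ gives $\delta_i\ge-\Psi_i'(a_i)=1$. So $\delta\ge\delta^*$ in every coordinate, which proves (a).
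\end{proof}

\subsection{Approximate equivalence}

The last theorem determines how fast the equivalence is approached as levels are added.

\begin{theorem}
\label{thm:levels}
\begin{enumerate}
\item[(a)] Every regular ball model satisfies $R_K\le(1+1/K)R_f$ for all $K\ge1$. For KL balls with $\max_i\sigma_i\le\sigma$,
\[
 R_K\le\Bigl(1+\min\Bigl\{\frac1K,\frac{\sigma}{K^2}\Bigr\}\Bigr)R_f .
\]
\item[(b)] There is an absolute constant $c>0$ with the following property. For every $M\ge3$ and $\sigma>0$, some regular KL ball model with $\sigma_1=\dots=\sigma_M=\sigma$ satisfies
\[
 R_K\ge\Bigl(1+c\,\min\Bigl\{\frac1K,\frac{\sigma}{K^2}\Bigr\}\Bigr)R_f\qquad\text{for all }K\ge1 .
\]
\end{enumerate}
\end{theorem}

Taking $\sigma=K$ shows that the supremum of $R_K/R_f$ is $1+\Theta(1/K)$, uniformly in $M\ge3$.

The lower bound needs a quantitative version of the fact that step functions cannot solve \eqref{eq:pexider}. Its proof combines the doubling argument of Hyers \cite{Hyers1941} with the idea, familiar from linearity testing \cite{BLR1993}, of using typical increments. Consider the face of $S$ spanned by $e_1,e_2,e_3$. Let $\omega$ be the sum of the measure $\mathrm dt_1\mathrm dt_2$ on its relative interior, which has mass $1/2$, and the uniform probability measures on its three open edges. Note that $\omega$ is symmetric in the three coordinates.

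\begin{lemma}
\label{lem:steps}
For $i=1,2,3$, let $\varphi_i\colon(0,1)\to\mathbb R$ be nondecreasing and constant on each component of $(0,1)\setminus J_i$, where $|J_i|\le K$. Then the set
\[
 A=\Bigl\{t:\ \Bigl|1-\sum_{i:\,t_i>0}\varphi_i(t_i)\Bigr|>\zeta\Bigr\},\qquad\zeta=\frac1{400K},
\]
satisfies $\omega(A)>0.01$.
\end{lemma}

\begin{proof}
Suppose that $\omega(A)\le0.01$, and write $\Delta_i^s(t)=\varphi_i(t+s)-\varphi_i(t)$. For $0<s\le1/2$, let $I_s=(0,3/4-s)$, an interval of length at least $1/4$. If $t\in I_s$ and $0<u<1/4$, the points
\[
 (t+s,\ u,\ 1-t-u-s)\qquad\text{and}\qquad(t,\ u+s,\ 1-t-u-s)
\]
lie in the open triangle. Except for a set of pairs $(t,u)$ of measure at most $0.02$, both lie outside $A$, and then $|\Delta_1^s(t)-\Delta_2^s(u)|\le2\zeta$. By Fubini's theorem, a suitable choice of $u$ gives a number $\Gamma(s)$ such that
\begin{equation}
\label{eq:typical}
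 |\Delta_1^s(t)-\Gamma(s)|\le2\zeta\qquad\text{for all $t\in I_s$ outside a set of measure at most }0.08 .
\end{equation}

Let $s\le1/4$. Since $3\cdot0.08<1/4$, there is a $t\in I_{2s}$ for which \eqref{eq:typical} applies to all three terms of $\Delta_1^{2s}(t)=\Delta_1^s(t)+\Delta_1^s(t+s)$. Hence $\Gamma(2s)\le2\Gamma(s)+6\zeta$, that is,
\[
 \Gamma(2s)+6\zeta\le2\bigl(\Gamma(s)+6\zeta\bigr).
\]
Choose $n$ with $8K\le2^n<16K$. For $s=2^{-n}$, the increment $\Delta_1^s$ vanishes outside a set of measure at most $Ks\le1/8$. As $1/8+0.08<1/4$, it follows that $\Gamma(2^{-n})\le2\zeta$. Doubling $n-1$ times gives $\Gamma(1/2)+6\zeta\le64K\zeta$. Now apply \eqref{eq:typical} with $s=1/2$ at some $t\in(0.1,0.25)$. By monotonicity,
\begin{equation}
\label{eq:flat}
 \varphi_i(0.6)-\varphi_i(0.25)\le64K\zeta=0.16
\end{equation}
for $i=1$, and by symmetry for $i=2,3$.

Each edge has a point outside $A$ with both nonzero coordinates in $(0.4,0.6)$. Adding the three resulting inequalities gives $\sum_i\varphi_i(0.6)\ge\frac32(1-\zeta)$. The part of the triangle in which all three coordinates exceed $1/4$ has measure $1/32$, so it also has a point outside $A$. This gives $\sum_i\varphi_i(0.25)\le1+\zeta$. The two sums differ by at least $\frac12-\frac52\zeta>0.49$, whereas \eqref{eq:flat} allows at most $0.48$.
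\end{proof}

\begin{lemma}
\label{lem:lower}
Consider a regular KL ball model with $M\ge3$ and $\min_i\sigma_i\ge\sigma>0$. Let $\cX_0$ be the set of $x$ such that $\lambda_iq_i(x)\le m(x)/2$ for all $i$ with $\delta_i^*(x)=0$. Suppose that, for some $\beta>0$,
\begin{equation}
\label{eq:dominate}
 \int_{\cX_0\cap\{\delta^*\in A\}}m\dd\mu\ \ge\ \beta\,\omega(A)\qquad\text{for all Borel sets }A\subset S .
\end{equation}
Then $R_K-R_f\ge10^{-10}\beta\min\{1/K,\sigma/K^2\}$ for all $K\ge1$.
\end{lemma}

\begin{proof}
Let $\cU$ be a model of $K$-level sets that contains $Q$, and let $\delta$ be minimax for $\cU$. Then
\begin{equation}
\label{eq:split}
 R(\cU)-R_f=\int\sum_i\delta_i\,(m-\lambda_iq_i)\dd\mu+\sum_i\lambda_i\Bigl(E_{Q_i}[\delta_i]-\inf_{H\in\cU_i}E_H[\delta_i]\Bigr).
\end{equation}
Apply Lemma~\ref{lem:dual} to each term of the second sum. The resulting functions $\Psi_i$ are piecewise linear, with kinks only at the levels. Define $\varphi_i$ by \eqref{eq:phi}, and let $J_i$ be the set of $t\in(0,1)$ for which $G_i(t)$ is a level of $\cU_i$. Let $A$ be the set of Lemma~\ref{lem:steps}.

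Put $d=1/(7200K)$. Remove from $A$ every point that has a positive coordinate $t_i$ within distance $d$ of $J_i\cup\{0,1\}$. On $(0,1)$, each of the three marginals of $\omega$ has density at most $3$. The removed set therefore has measure at most $9\cdot2d(K+1)\le1/200$, and the remaining set $A'$ satisfies $\omega(A')\ge1/200$.

Let $x\in\cX_0$ with $t=\delta^*(x)\in A'$, and let $\vartheta=1-e^{-\sigma d}$. If $t_i>0$, then $\Psi_i$ is affine with slope $-\varphi_i(t_i)$ on
\[
 [G_i(t_i+d),\,G_i(t_i-d)]\ \supset\ [(1-\vartheta)r_i,\,(1+\vartheta)r_i],
\]
and this interval lies in $[a_i,b_i]$. Hence the supremum in \eqref{eq:dual} is at least $\vartheta r_i|\delta_i-\varphi_i(t_i)|$. Since $\lambda_ip_ir_i=m$ for these $i$, the contribution of $x$ to the lower bound on \eqref{eq:split} is at least
\[
 \frac m2\sum_{i:\,t_i=0}\delta_i+\vartheta m\sum_{i:\,t_i>0}|\delta_i-\varphi_i(t_i)|
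 \ \ge\ \frac{\vartheta m}2\Bigl|1-\sum_{i:\,t_i>0}\varphi_i(t_i)\Bigr|\ \ge\ \frac{\vartheta m}{800K}.
\]
All other contributions are nonnegative. By \eqref{eq:dominate}, $R(\cU)-R_f\ge\beta\vartheta/(160000K)$. Finally, $\vartheta\ge\frac12\min\{1,\sigma d\}\ge\min\{1,\sigma/K\}/14400$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
(a) Fix $i$. In \eqref{eq:level}, choose $s_k=G_i(k/K)$ and $c_k=E_{P_i}[(r_i-s_k)_+]$, and put
\[
 \Psi(s)=\frac1K\sum_{k=1}^K(s-s_k)_+-s .
\]
Every $H$ in this $K$-level set satisfies $E_{P_i}[\Psi(h/p_i)]\le E_{P_i}[\Psi(r_i)]$. Therefore
\[
 E_{Q_i}[\delta_i^*]-E_H[\delta_i^*]\le E_{P_i}\Bigl[r_i\delta_i^*+\Psi(r_i)-\min_{s\ge0}\bigl\{s\delta_i^*+\Psi(s)\bigr\}\Bigr].
\]
The integrand vanishes where $\delta_i^*=1$. If $k\le K\delta_i^*<k+1$ with $0\le k<K$, the minimum is attained at $s_{k+1}$, and $\Psi$ has slope $-k/K$ between $s_{k+1}$ and $r_i$. The integrand then equals $\langle K\delta_i^*\rangle(r_i-s_{k+1})/K$, where $\langle\cdot\rangle$ denotes the fractional part. Moreover, $r_i-s_{k+1}\le\vartheta r_i$, with $\vartheta=1$ in general and $\vartheta=\min\{1,\sigma/K\}$ for KL balls. Summing over $i$ with weights $\lambda_i$ gives
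\[
 R_K-R_f\le\frac\vartheta K\int m\sum_{i\in T}\langle K\delta_i^*\rangle\dd\mu .
\]
Where $T\neq\emptyset$, the numbers $K\delta_i^*$, $i\in T$, add up to $K$. The sum of their fractional parts is thus an integer smaller than $|T|$, and the claim follows from \eqref{eq:risk_ties}.

(b) Apply Lemma~\ref{lem:synthesis} with $\gamma=1/(M(M+4))$ and with $\mu$ equal to $\omega$ plus a unit atom at each vertex. Then $\cX_0=\cX$, and \eqref{eq:dominate} holds with $\beta=1/Z$. On the other hand,
\[
 ZR_f=\int\Bigl(\sum_iu_i-1\Bigr)\dd\mu\le2\cdot\tfrac12+3+M\gamma\,\mu(S)\le5 .
\]
Hence $\beta\ge R_f/5$, and Lemma~\ref{lem:lower} proves the claim with $c=2\cdot10^{-11}$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Equation \eqref{eq:pexider} explains why two hypotheses are special. An equivalent model amounts to a monotone relabeling $\varphi_i$ of the decision probabilities under which they still add up to one. On a single edge, the equation $\varphi_1(t)+\varphi_2(1-t)=1$ leaves one function free, and the bands of \cite{Fauss2018} correspond to its constant solutions. On a triangle together with its edges, only the identity remains. The underlying functional equation is the classical one of Pexider \cite{Aczel1966}. A similar contrast between two and three outcomes is known from the characterization of the logarithmic scoring rule \cite{Shuford1966}.

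This bears on the question in \cite{Fauss2018} of whether models can be ordered by the least favorable distributions they produce. Fix the priors and $M\ge3$ nominal distributions with full likelihood ratio support. By Theorem~\ref{thm:rigid}, KL balls, Hellinger balls, $\chi^2$ balls and scaled bands then produce pairwise disjoint families of nondegenerate least favorable tuples.

For test design, Theorem~\ref{thm:band} is partly reassuring. The single sample risk of the bands is less than twice that of the balls, however many hypotheses there are. The loss occurs because a band does not control how much mass sits at intermediate values of $h/p$. In the extremal example, mass that confuses two hypotheses can therefore be moved to a point where it confuses all of them. Additional levels limit such moves.

Three limitations should be noted. The worst-case lower bounds are proved for the KL divergence, and other divergences may admit smaller factors. The constant in Theorem~\ref{thm:levels}(b) has not been optimized. Finally, the criterion \eqref{eq:criterion} concerns a single sample and fixed priors; for $M\ge3$, no optimality under repeated observations is claimed when it holds.

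\section{Example}
\label{sec:example}

Consider the detection of one of $M$ signals in white Gaussian noise, so that $P_i=\mathcal N(\xi_i,\mathrm{Id})$ with distinct means $\xi_i\in\mathbb R^n$.

For KL balls, regularity is easy to verify. The balls are closed, convex and uniformly integrable, and hence weakly compact in $L^1$. The function $B$ is concave and continuous, and hence weakly upper semicontinuous. A least favorable tuple therefore exists. By Pinsker's inequality, $\Vert q_j-p_j\Vert_1\le\sqrt{2\varepsilon_j}$, so this tuple is nondegenerate if
\[
 \sum_j\lambda_j\sqrt{2\varepsilon_j}\ <\ \min_i\int\Bigl(\lambda_ip_i-\max_{j\ne i}\lambda_jp_j\Bigr)_+\dd\mu .
\]
The right side is positive if the priors are equal or the means are affinely independent.

\begin{corollary*}
Consider a regular ball model around these Gaussian distributions.
\begin{enumerate}
\item[(a)] For $M=3$, an equivalent model of scaled bands exists if and only if the three means are collinear.
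\item[(b)] For $M\ge3$, KL balls and affinely independent means, there are constants $c,C>0$, depending on the model, such that $cK^{-2}\le R_K-R_f\le CK^{-2}$ for all $K\ge1$.
\end{enumerate}
\end{corollary*}

\begin{proof}
If the means are affinely independent, the vector $(\log(p_i/p_M))_{i<M}$ has a nondegenerate Gaussian distribution under $P_M$. In this case, Theorem~\ref{thm:rigid}(b) excludes equivalent bands.

Now let $M=3$, and let $\xi_2$ lie between $\xi_1$ and $\xi_3$. At a point where $T=\{1,3\}$, it holds that $\lambda_2b_2p_2\le m<\lambda_jb_jp_j$ for $j=1,3$. At a point where $W=\{2\}$, which exists by nondegeneracy, $\lambda_2b_2p_2>m>\lambda_jb_jp_j$ for $j=1,3$. Both $p_2/p_1$ and $p_2/p_3$ would be larger at the second point than at the first. This is impossible, since one ratio increases and the other decreases in the projection of $x$ onto $\xi_3-\xi_1$. Hence $2\in T$ whenever $T\ne\emptyset$, and $\kappa=(0,1,0)$ satisfies \eqref{eq:criterion}. This proves (a).

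The upper bound in (b) is Theorem~\ref{thm:levels}(a). For the lower bound, fix $F\subset\{1,2,3\}$ with $|F|\ge2$. In \eqref{eq:preimage}, let $t$ range over the points with support $F$ and let each $z_i$ range over $(1,2)$. These are $M-1$ free parameters in a bounded set. For KL balls the $g_i$ are affine, so $(\ell_i-\ell_M)_{i<M}$ is an affine function of the parameters. This function is injective, because its value determines $t=\Phi(\ell)$ and then the $z_i$. The corresponding observations satisfy $\delta^*(x)=t$ and lie in $\cX_0$, since $\lambda_iq_i=e^{-z_i}m$ for $i\notin F$. A nondegenerate Gaussian density is bounded below on bounded sets, and $m\ge\lambda_Ma_Mp_M$. Hence \eqref{eq:dominate} holds for some $\beta>0$, and Lemma~\ref{lem:lower} applies.
\end{proof}

For three-level amplitude modulation, every regular ball model thus has equivalent scaled bands. For ternary phase-shift keying none has, no matter how small the radii are.

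\end{document}
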